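# Complexity of Theory-Minimal Abduction in Łukasiewicz Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper explanation is *theory-minimal* if no other is strictly weaker modulo the background theory. Inoue and Kozhemiachenko (2025) determined the complexity of abduction in Łukasiewicz logic Ł, except for the tasks involving such explanations, where they gave only upper bounds. We close these gaps. In Ł and in classical logic, relevance of a hypothesis is $\Sigma^P_3$-complete, necessity is $\Pi^P_3$-complete, and recognition is $\Pi^P_2$-complete. When the observation is a conjunction of literals, the three tasks are complete one level lower for simple-clause, cover-free and Horn theories. For such observations we also classify the three tasks for every set of simple Łukasiewicz clauses, and for every finite set of Boolean relations, applied either to classical atoms or to lower bounds on truth degrees. For Łukasiewicz clauses, the boundary between polynomial and coNP-complete recognition depends on which literals are repeated.

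## 1 Introduction

Logic-based abduction looks for assumptions that are consistent with a theory and, together with it, entail an observation (Eiter and Gottlob 1995). There are usually many explanations, and one prefers those that assume least.

How much an explanation assumes depends on the theory. Suppose that high temperature in a boiler causes high pressure, and that high pressure sets off an alarm. Either condition explains the alarm, and neither explanation has a superfluous part. Yet the first commits us to the second. Only the second is theory-minimal.

**Minimal Explanations.** Theory-minimality goes back to the least presumptive explanations of Poole (1989) and the least specific ones of Stickel (1990). It is dual to the theory prime implicates of Marquis (1995). Bienvenu, Inoue and Kozhemiachenko (2024) left its complexity open in paraconsistent and classical logic.

The closest lower bound we know is due to Cooper and Amgoud (2023, Theorem 1): testing coverage-based explanations of a classifier under constraints is $\Pi^P_2$-complete. This is essentially recognition for unrestricted classical theories, so we do not claim that case as new. Classifications over Boolean constraint languages are known for other tasks, including the existence of explanations (Creignou and Zanuttini 2006; Nordh and Zanuttini 2008). Schmidt et al. (2025) study subset-minimal explanations in that framework.

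**Abduction in Fuzzy Logic.** Early work treated fuzzy explanations as assignments of truth degrees (Yamada and Mukaidono 1995; Vojtáš 1999). Inoue and Kozhemiachenko (2025), cited below as IK, use conjunctions of bounds on truth degrees. They obtain tight results for arbitrary, proper and entailment-minimal solutions. Their first open question is the exact complexity of theory-minimal recognition and relevance, in the full language and in its clause fragments. The probabilistic sequel (Flaminio, Inoue and Kozhemiachenko 2026) ranks solutions by entailment and by entropy instead.

**Contributions.** We answer that question for every fragment considered by IK (Table 1). In each of them, theory-minimality puts relevance and necessity exactly one level above entailment-minimality.

| Theories | Recognition | Relevance | Necessity |
|---|---|---|---|
| Ł, classical, interval clauses | $\Pi^P_2$ | $\Sigma^P_3$ | $\Pi^P_3$ |
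| simple clauses, cover-free, Horn | coNP | $\Sigma^P_2$ | $\Pi^P_2$ |

*Table 1. All entries are completeness results. In the second row, observations are terms; for simple-clause theories they may also be clauses.*

For observations that are terms, we go on to classify all fragments of three kinds. Theorem 3 treats every set of simple Łukasiewicz clauses. Theorem 4 treats every finite Boolean constraint language. Theorem 5 treats the same languages applied to lower bounds on truth degrees.

Truth degrees can move the complexity in either direction. Recognition is coNP-complete for theories built from $\neg p\oplus q\oplus r$, but polynomial for those built from $\neg p\oplus\neg p\oplus q\oplus r$. Parity constraints, on the other hand, become one level harder when applied to bounds.

**Plan of the Paper.** Section 2 fixes the definitions. Section 3 deals with the full language and with Horn theories. Section 4 proves the three classifications, and Section 5 discusses what remains open.

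## 2 Łukasiewicz Logic and Abduction

An Ł-valuation $v$ maps variables to $[0,1]$. It extends to formulas by
$$v(\neg\phi)=1-v(\phi),\qquad v(\phi\oplus\chi)=\min(1,v(\phi)+v(\chi)).$$
We put $\phi\odot\chi=\neg(\neg\phi\oplus\neg\chi)$ and $\phi\to\chi=\neg\phi\oplus\chi$.

Formulas may also contain *interval literals* $p\ge c$, $p>c$, $p\le c$ and $p<c$, with rational $c\in[0,1]$. Such a literal has value 1 if the inequality holds and 0 otherwise. We identify its negation with the complementary interval literal. A valuation *satisfies* a formula if it gives it value 1, and $\models$ denotes preservation of satisfaction.

A *simple literal* $l$ is $p$ or $\neg p$, and $\bar l$ is its complement. A *simple clause* is a $\oplus$-disjunction of simple literals, and an *interval clause* is one of interval literals. A *term* is a conjunction of interval literals in Ł, and of simple literals in classical logic (CPL). We treat terms as sets and allow the empty term.

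**Definition 1 (IK).** An *abduction problem* $\langle\Gamma,\chi,H\rangle$ consists of a finite theory $\Gamma$, an observation $\chi$, and a finite set $H$ of hypotheses. Hypotheses are interval literals in Ł and simple literals in CPL.

- A *solution* is a term $\tau\subseteq H$ such that $\Gamma\cup\tau$ is satisfiable and $\Gamma,\tau\models\chi$. It is *proper* if $\tau\not\models\chi$.
- A term $\sigma$ is *weaker* than $\tau$ if $\Gamma,\tau\models\sigma$. If the converse also holds, they are *equivalent*. Otherwise $\sigma$ is *strictly weaker*.
- A proper solution is *theory-minimal* if no proper solution is strictly weaker.

*Recognition* asks whether a given term is a theory-minimal solution. *Relevance* and *necessity* ask whether a given hypothesis belongs to some, respectively every, theory-minimal solution.

**Convention 1.** A class of problems has *level* 0, 1, 2 or 3 if the three tasks have the following complexity, under polynomial-time many-one reductions.

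| Level | Recognition | Relevance | Necessity |
|---|---|---|---|
| 0 | in P | in P | in P |
| 1 | in P | NP-complete | coNP-complete |
| 2 | coNP-complete | $\Sigma^P_2$-complete | $\Pi^P_2$-complete |
| 3 | $\Pi^P_2$-complete | $\Sigma^P_3$-complete | $\Pi^P_3$-complete |

Two classes from IK will be needed. In a *simple clause abduction* (SCA) problem, the theory consists of simple clauses and interval terms, and the observation is a simple or interval clause or term. A theory is *cover-free* if it consists of rules $\lambda_1\odot\dots\odot\lambda_k\to\lambda$ and $\lambda_1\odot\dots\odot\lambda_k\to\bot$ over interval literals, and no two of its literals over the same variable have a valid disjunction.

**Proposition 1.**

1. Recognition in Ł is in $\Pi^P_2$. It is in coNP for SCA problems, and for cover-free theories with term observations (IK, Theorems 4, 9 and 18).
2. If observations are terms and satisfiability of $\Gamma\cup\sigma$ is in P for terms $\sigma$, then recognition is in coNP.
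3. If recognition is in $\Pi^P_k$, then relevance is in $\Sigma^P_{k+1}$ and necessity is in $\Pi^P_{k+1}$.

*Proof.* In item 2, entailment of terms is in P. We can therefore check that $\tau$ is a proper solution, and verify a guessed strictly weaker one. For item 3, guess a term that contains, or omits, the hypothesis, and test it. ∎

**Proposition 2.** Replacing each variable $p$ by $p\ge1$, $\wedge$ by $\odot$, and $\vee$ by $\oplus$ turns a classical problem into an Ł-problem with corresponding theory-minimal solutions.

*Proof.* Send $v$ to the classical valuation $p\mapsto v(p\ge 1)$. This map is onto and preserves truth values under the translation. Hence satisfiability and entailment are preserved in both directions. ∎

We often use *Helly's property*: finitely many pairwise intersecting intervals have a common point. In particular, if a satisfiable term entails a non-valid literal, then one of its members does. We also use the *mirror symmetry* $p\mapsto\neg p$, which exchanges positive and negative literals, and upper and lower bounds.

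## 3 Theory-Minimal Abduction in Łukasiewicz Logic

One construction gives all lower bounds in this section. Let
$$\Phi=\exists X\,\forall Y\,\exists Z\,\neg\psi,$$
with $\psi$ in negation normal form. Deciding $\Phi$ is $\Sigma^P_3$-complete. It is $\Pi^P_2$-complete if $X=\varnothing$, $\Sigma^P_2$-complete if $Z=\varnothing$, and coNP-complete if both are empty. In the last two cases $\psi$ may be taken in CNF (Stockmeyer 1976; Wrathall 1976).

As is usual in reductions for abduction (Eiter and Gottlob 1995), we take a new variable $p_l$ for each literal $l$. Let $\psi^+$ result from $\psi$ by replacing each $l$ with $p_l$. For an assignment $\alpha$, put $[\alpha]=\{p_l\mid\alpha(l)=1\}$. We identify a set of variables with the classical valuation that makes exactly those variables true.

With two further variables $a$ and $b$, define the monotone formula
$$M=b\wedge\Big(\bigvee_{x\in X}(p_x\wedge p_{\neg x})\ \vee\ \Big(\bigwedge_{x\in X}(p_x\vee p_{\neg x})\wedge(a\vee\psi^+)\Big)\Big).$$
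For $X=\varnothing$, this is $b\wedge(a\vee\psi^+)$. Take a new variable $g_\theta$ for each compound subformula $\theta$ of $M$, and put $g_\theta=\theta$ if $\theta$ is a variable. The classical theory $\Gamma_\Phi$ consists of:

1. $a\to b$, and for each $y\in Y$ the rules $a\to p_y$, $a\to p_{\neg y}$ and $p_y\wedge p_{\neg y}\to a$;
2. $p_z\vee p_{\neg z}$ for each $z\in Z$;
3. $g_\theta\wedge g_\eta\to g_{\theta\wedge\eta}$ for each conjunction in $M$, and $g_\theta\to g_{\theta\vee\eta}$ and $g_\eta\to g_{\theta\vee\eta}$ for each disjunction in $M$.

The observation is $g_M$. The set $H$ consists of $a$, $b$ and all $p_l$ with $l$ over $X\cup Y$. If $Z=\varnothing$, the theory is definite Horn.

For $\sigma\subseteq H$, let $\sigma^*$ be its closure under the rules in item 1. If $\sigma$ contains $a$ or a pair $p_y,p_{\neg y}$ with $y\in Y$, the closure adds $a$, $b$ and all $p_l$ with $l$ over $Y$. Otherwise $\sigma^*=\sigma$.

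**Lemma 1.** The hypotheses entailed by $\Gamma_\Phi\cup\sigma$ are exactly those in $\sigma^*$. The term $\sigma$ is a solution iff $M$ is true in $\sigma^*\cup[\gamma]$ for every assignment $\gamma$ to $Z$. All solutions are proper.

*Proof.* Extend $\sigma^*\cup[\gamma]$ by giving each $g_\theta$ the value of $\theta$. This yields a model of $\Gamma_\Phi\cup\sigma$. Every model contains $\sigma^*$ and some $[\gamma]$, so by induction on $\theta$ it contains one of the models just described. This proves the first two claims. The third holds because $g_M\notin H$. ∎

### 3.1 Solution Recognition

For an assignment $\alpha$ to $X$, put $\tau_\alpha=\{a\}\cup[\alpha]$. By Lemma 1, it is a solution.

**Lemma 2.** The solution $\tau_\alpha$ is theory-minimal iff $\forall Y\exists Z\,\neg\psi$ is true under $\alpha$.

*Proof.* Suppose an assignment $\beta$ to $Y$ makes $\psi(\alpha,\beta,\gamma)$ true for all $\gamma$. Then $\{b\}\cup[\alpha]\cup[\beta]$ is a solution. It is closed and strictly contained in $\tau_\alpha^*$, so it is strictly weaker.

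Conversely, let $\sigma$ be a solution with $\sigma^*\subsetneq\tau_\alpha^*$. It contains no pair $p_x,p_{\neg x}$ with $x\in X$, so the truth of $M$ forces $[\alpha]\subseteq\sigma^*$. Strictness then gives $a\notin\sigma^*$. Hence $\sigma^*$ contains no pair $p_y,p_{\neg y}$, and $\sigma^*\subseteq\{b\}\cup[\alpha]\cup[\beta]$ for some $\beta$. Since $a$ is false, $\psi^+$ holds in $\sigma^*\cup[\gamma]$ for every $\gamma$. By monotonicity, $\psi(\alpha,\beta,\gamma)$ holds for every $\gamma$. ∎

**Theorem 1.** Recognition is $\Pi^P_2$-complete in Ł, in CPL, and for theories of interval clauses. It is coNP-complete for Horn theories with term observations. Hardness holds for clauses with at most three literals and an observation consisting of one literal.

*Proof.* Membership follows from Propositions 1 and 2. For hardness, use Lemma 2 with $X=\varnothing$, and also $Z=\varnothing$ in the Horn case. Proposition 2 transfers the construction to interval clauses. ∎

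### 3.2 Relevance and Necessity of Hypotheses

**Theorem 2.** Relevance is $\Sigma^P_3$-complete and necessity is $\Pi^P_3$-complete in Ł, in CPL, and for theories of interval clauses. For Horn theories with term observations, they are $\Sigma^P_2$-complete and $\Pi^P_2$-complete. Hardness holds under the restrictions in Theorem 1.

*Proof.* Membership again follows from Propositions 1 and 2. For hardness, we show that $\Phi$ is true iff $a$ is relevant, and iff $b$ is not necessary.

If $\Phi$ is true, some $\tau_\alpha$ is theory-minimal by Lemma 2. It contains $a$ and omits $b$.

Now let $\tau$ be a theory-minimal solution that contains $a$ or omits $b$. The truth of $M$ requires $b\in\tau^*$, so $a\in\tau^*$ in either case. If $\tau$ contained a pair $p_x,p_{\neg x}$ with $x\in X$, then $\{b,p_x,p_{\neg x}\}$ would be a strictly weaker solution. By the truth of $M$, the $X$-part of $\tau$ is therefore $[\alpha]$ for some $\alpha$. Thus $\tau^*=\tau_\alpha^*$, so $\tau_\alpha$ is theory-minimal and $\Phi$ is true.

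Take $Z=\varnothing$ for the Horn case, and apply Proposition 2 for Ł and interval clauses. ∎

**Remark 1.** The lower bounds for Ł do not need interval literals in the theory. One can read the clauses of $\Gamma_\Phi$ as simple clauses and add $(p\to\neg p)\to\neg p$ for each variable $p$. This formula is satisfied exactly when $v(p)\in\{0,1\}$.

## 4 Theory-Minimal Abduction in Clause Fragments

In this section, observations are terms unless stated otherwise.

### 4.1 General Criteria

We begin with a condition that makes recognition tractable. Let $\prec$ be a polynomial-time decidable strict partial order on literals.

**Definition 2.** A theory $\Gamma$ is *$\prec$-layered* if the following holds for all terms $\sigma$ and literals $\lambda$. If $\Gamma\cup\sigma$ is satisfiable and entails $\lambda$, then $\Gamma,\sigma'\models\lambda$ for some $\sigma'\subseteq\sigma$ in which all members but at most one are $\prec\lambda$.

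**Lemma 3.** Recognition is in P for any class of $\prec$-layered theories for which satisfiability of $\Gamma\cup\sigma$ is in P.

*Proof.* First check that $\tau$ is a proper solution. For each non-valid $\nu\in\chi$, compute
$$T=\{\mu\in H\mid\Gamma,\tau\models\mu\text{ and }\mu\not\models\nu\},$$
and, for each $\lambda\in T$,
$$B_\lambda=\{\mu\in T\mid\mu\prec\lambda\},\qquad T_\lambda=\{\mu\in T\mid\Gamma,B_\lambda,\mu\not\models\lambda\}.$$
Call the sets $T$ and $T_\lambda$ *candidates*. Reject iff some candidate $\rho$ satisfies $\Gamma,\rho\models\chi$ and $\Gamma,\rho\not\models\tau$. This takes polynomial time. Such a $\rho$ is a strictly weaker solution, and it is proper because $\rho\not\models\nu$ by Helly's property.

Conversely, let $\sigma$ be a strictly weaker proper solution. Choose $\nu\in\chi$ with $\sigma\not\models\nu$, so that $\sigma\subseteq T$. If $\Gamma,\sigma\models T$, then $T$ is equivalent to $\sigma$ and causes rejection.

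Otherwise choose $\lambda$ that is $\prec$-minimal among the members of $T$ not entailed by $\Gamma\cup\sigma$. Then $\Gamma,\sigma\models B_\lambda$. Consequently $\Gamma,B_\lambda\not\models\lambda$ and $\sigma\subseteq T_\lambda$, whence $\Gamma,T_\lambda\models\chi$. If $\Gamma\cup T_\lambda$ entailed $\lambda$, then $B_\lambda$ and at most one member of $T_\lambda$ would suffice, which is impossible. As $\Gamma,\tau\models\lambda$, we get $\Gamma,T_\lambda\not\models\tau$. So $T_\lambda$ causes rejection. ∎

The next two lemmas separate levels 0 and 1.

**Lemma 4.** Theories of interval literals have level 0. So do classical theories of unit clauses and constraints $p=q$ and $p\ne q$.

*Proof.* Assume $\Gamma$ is satisfiable, since otherwise there are no solutions. Split the variables into blocks: single variables in the first case, and connected components of the constraints in the second. A classical block has at most two models.

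A solution $\tau$ is a union of solutions $\tau_i$ of the problems restricted to the blocks. Solutions are compared block by block, and $\tau$ is proper iff some $\tau_i$ is. Hence $\tau$ is theory-minimal iff:

- some $\tau_i$ is proper;
- no $\tau_i$ has a strictly weaker proper local solution; and
- there are no $i\neq j$ such that $\tau_i$ has a strictly weaker local solution and $\tau_j$ has a weaker proper one.

Every local solution has an equivalent subset with at most two literals. Passing to an equivalent subset preserves properness and theory-minimality. To look for a theory-minimal solution containing or omitting a given hypothesis, we may thus assume $|\tau_i|\le3$.

The three conditions depend on four polynomial-time computable bits for each $\tau_i$. A fixed finite automaton reading these bits block by block can check them. Dynamic programming over the blocks now decides all three tasks. ∎

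The following adapts the usual hardness proofs for the existence of explanations (cf. Nordh and Zanuttini 2008).

**Lemma 5.** Let $K(p,q)$ be a non-valid simple or classical clause with exactly two variables, possibly with repeated literals. For theories of instances of $K$, relevance is NP-hard and necessity is coNP-hard.

*Proof.* We use only that $K$ fails when both of its literals have value 0 and holds when one has value 1. In CPL, read $p\ge1$ and $p>0$ as $p$, and $p\le0$ and $p<1$ as $\neg p$.

We reduce from satisfiability of $C_1\wedge\dots\wedge C_m$, where each clause is all positive or all negative. This is NP-complete (Garey and Johnson 1979). Up to symmetry there are two cases.

- *The literals of $K$ are $p,q$.* Take $K(p_x,p_{\neg x})$ for each variable $x$, and $K(p_l,c_j)$ for $l\in C_j$. The hypothesis $h_l$ is $p_l\le0$. The $j$-th observed literal is $c_j>0$.
- *The literals of $K$ are $\neg p,q$.* Take $K(x,c_j)$ for $x\in C_j$, and $K(c_j,x)$ for $\neg x\in C_j$. Let $h_x$ be $x\ge1$ and $h_{\neg x}$ be $x\le0$. The $j$-th observed literal is $c_j>0$ if $C_j$ is positive, and $c_j<1$ otherwise.

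In both cases $h_x$ and $h_{\neg x}$ are incompatible, and $h_l$ forces the $j$-th observed literal when $l\in C_j$. Each assignment $\alpha$ gives a $\{0,1\}$-valued model in which $h_l$ holds iff $\alpha(l)=1$, and the $j$-th observed literal holds iff $\alpha$ satisfies $C_j$. A consistent set of literals that misses $C_j$ extends to an assignment falsifying $C_j$.

Therefore $\{h_l\mid l\in S\}$ is a solution iff $S$ is consistent and meets every clause. All solutions are proper.

Add hypotheses $e\ge1$ and $e'\ge1$ on new variables, and add $e\ge1$ to the observation. Every theory-minimal solution contains the first and omits the second. So the formula is satisfiable iff the first is relevant, and iff the second is not necessary. ∎

### 4.2 Simple Clause Fragment

Write a simple clause as $a_1l_1\oplus\dots\oplus a_kl_k$, where the $l_i$ are distinct and $a_i\ge1$ counts the occurrences of $l_i$. It is satisfied iff $\sum_i a_iv(l_i)\ge1$, and valid iff it contains a complementary pair. Call $l_i$ a *head* if $a_i=1$. When we count the literals of a clause, we count distinct ones.

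Let $L$ be any set of non-valid simple clauses. An *$L$-theory* consists of interval literals and of clauses obtained from members of $L$ by substituting variables for variables, not necessarily injectively.

**Definition 3.** The set $L$ is *tame* if one of the following conditions holds for all of its clauses that have a head.

- **(T1)** The clause has at most two literals.
- **(T2)** The clause has at most one negative literal. If it has a negative head, it also has at most one positive literal.
- **(T3)** The mirror image of (T2).

**Theorem 3.** The class of $L$-theories has

- level 0 if every clause of $L$ has only one variable;
- level 1 if $L$ is tame and some clause has at least two variables;
- level 2 if $L$ is not tame.

**Example 1.** The clause $\neg p\oplus q\oplus r$ violates all three conditions, so it gives level 2. In $\neg p\oplus\neg p\oplus q\oplus r$, the negative literal is no longer a head. Condition (T2) holds, and the level is 1. Classically the two clauses are equivalent.

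To prove the theorem, we show that tame theories are layered. If $l$ is a head of $l\oplus P$, and $\bar l$ does not occur in $Q$, define the *resolvent* of $l\oplus P$ and $b\bar l\oplus Q$ to be $bP\oplus Q$. Here $P$ and $Q$ are possibly empty sums of literals. The rule is sound: reading clauses as sums, $l+P\ge1$ gives $bP\ge b\bar l$.

The next lemma is Fourier–Motzkin elimination specialised to simple clauses. The connection between polyhedral projection and resolution was studied by Hooker (1992).

**Lemma 6.** Let $\Delta$ be a finite set of non-valid simple clauses and $U$ a satisfiable term. If $\Delta\cup U$ is unsatisfiable, then $\{\kappa\}\cup U$ is unsatisfiable for a single clause $\kappa$ derived from $\Delta$ by taking non-valid resolvents.

*Proof.* Let the variables be $p_1,\dots,p_n$. Put $\Delta_n=\Delta$, and obtain $\Delta_{i-1}$ by adding to $\Delta_i$ all non-valid resolvents of its members. These sets are finite.

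Suppose each clause of $\Delta_0$ is satisfiable together with $U$. The models of $U$ form a product of intervals. So there is a non-empty closed box $B_0$ of models of $U$ that contains a witness for each of these clauses. We construct boxes $B_i\subseteq B_{i-1}$ by fixing the value of $p_i$, so that each clause of $\Delta_i$ is satisfiable in $B_i$. Then $B_n$ is a model of $\Delta\cup U$, a contradiction.

Write $\hat P$ for the maximum of the sum $P$ on $B_{i-1}$. Clauses without the variable $p_i$ impose no condition. Clauses $ap_i\oplus P$ and $b\neg p_i\oplus Q$ of $\Delta_i$ require the value $t$ of $p_i$ to satisfy
$$t\ge(1-\hat P)/a\qquad\text{and}\qquad 1-t\ge(1-\hat Q)/b,$$
respectively. By induction, each single requirement is compatible with the range of $p_i$ in $B_{i-1}$. By Helly's property, it remains to check that
$$(1-\hat P)/a+(1-\hat Q)/b\le1.$$
This is clear if $a,b\ge2$. If $a=1$, it says $b\hat P+\hat Q\ge1$. That holds because the resolvent is valid or lies in $\Delta_{i-1}$, and so is satisfiable in $B_{i-1}$. The case $b=1$ is symmetric. ∎

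**Lemma 7.** For each $j$, the property "has no head or satisfies (T$j$)" is inherited by non-valid substitution instances and non-valid resolvents.

*Proof.* A head of an instance comes from a head of the same sign. Substitution does not increase the number of literals of either sign. This settles instances.

Let $h$ be a head of the resolvent of $C=l\oplus P$ and $D=b\bar l\oplus Q$. Either $h$ occurs once in $Q$, or $b=1$ and $h$ occurs once in $P$. In the second case, exchange the roles of $C$ and $D$. Thus $h$ is a head of $D$, and both $C$ and $D$ satisfy (T$j$).

For (T1), each of $P$ and $Q$ has at most one literal, as required.

For (T2), each of $C$ and $D$ has at most one negative literal, and one of $l,\bar l$ is negative. So the resolvent has at most one. If $h$ is negative, then $\bar l$ is positive and $Q=h$. Then $l$ is a negative head of $C$, so $P$ has at most one literal. Condition (T3) is symmetric. ∎

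**Lemma 8.** If $L$ is tame, there is an order $\prec$ for which all $L$-theories are layered.

*Proof.* By symmetry, assume (T1) or (T2). Each interval literal can be written as an upper bound $l\le u$ or $l<u$ on a simple literal $l$. Define its *slack* $s$ to be $u$ or $u-\varepsilon$, respectively. Here $\varepsilon$ is a formal positive infinitesimal: expressions $u+k\varepsilon$ with $k\in\mathbb Z$ are ordered lexicographically. Satisfiable literals have non-negative slack, and
$$s(\lambda)+s(\neg\lambda)=1-\varepsilon.\tag{1}$$
Put $\mu\prec\lambda$ if $s(\mu)<s(\lambda)$, or if $\mu$ has the form $p\le0$ and $\lambda$ the form $q\ge1$.

Let $\Gamma=\Delta\cup U_0$, where $U_0$ contains the interval literals and valid clauses have been dropped. Suppose $\Gamma\cup\sigma$ is satisfiable and entails $\lambda$. If $U_0\cup\sigma\models\lambda$, at most one member of $\sigma$ is needed.

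Otherwise $U=U_0\cup\sigma\cup\{\neg\lambda\}$ is satisfiable. Lemma 6 gives a derived clause $\kappa=a_1l_1\oplus\dots\oplus a_kl_k$ inconsistent with $U$. Each $l_i$ has an upper bound in $U$, since otherwise it could take value 1. Let $\mu_i$ be the strongest such bound. The $l_i$ have distinct variables, so their values can be chosen independently. Inconsistency therefore means
$$\sum_{i=1}^k a_i\,s(\mu_i)\le1-\varepsilon.\tag{2}$$

In particular, $\kappa,\mu_1,\dots,\mu_k$ are jointly unsatisfiable. As $\Gamma\cup\sigma$ is satisfiable and entails $\kappa$, one of the $\mu_i$, say $\mu_1$, is $\neg\lambda$. The others lie in $U_0\cup\sigma$. Hence $\Gamma,\sigma'\models\lambda$ for $\sigma'=\sigma\cap\{\mu_2,\dots,\mu_k\}$. By (1) and (2),
$$(a_1-1)\,s(\neg\lambda)+\sum_{i\ge2}a_i\,s(\mu_i)\le s(\lambda).\tag{3}$$

If $s(\lambda)>0$, then (3) allows at most one $i\ge2$ with $s(\mu_i)\ge s(\lambda)$, and we are done.

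If $s(\lambda)=0$, then (3) gives $a_1=1$ and $s(\mu_i)=0$ for all $i\ge2$. So $\kappa$ has a head, and it satisfies (T1) or (T2) by Lemma 7. If $k\le2$, then $|\sigma'|\le1$. If $k\ge3$, then (T2) holds, $l_1$ is positive, and all but at most one of the other $l_i$ are positive. Thus $\lambda$ is $l_1\ge1$, and all but at most one of $\mu_2,\dots,\mu_k$ have the form $p\le0$. These are $\prec\lambda$. ∎

*Proof of Theorem 3.* Satisfiability of $\Gamma\cup\sigma$ is feasibility of a system of strict and non-strict linear inequalities, and so is in P. The upper bounds follow from Proposition 1 and Lemmas 3 and 8. A one-variable clause is satisfied by the same valuations as an interval literal, so Lemma 4 gives level 0.

We can delete a literal from a clause by giving it a new variable and forcing its value to 0 with an interval literal. Lemma 5 then gives hardness at level 1.

Suppose $L$ is not tame. Say that $L$ *implements* a rule $l_1,\dots,l_k\Rightarrow l$ if some $L$-theory $G$, possibly with auxiliary variables, has these properties:

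- (a) every model of $G$ that gives value 1 to all $l_i$ gives value 1 to $l$;
- (b) every classical assignment to the variables of the rule that satisfies $l_1\wedge\dots\wedge l_k\to l$ extends to a model of $G$.

A clause with head $l$ that also contains $\bar l_1,\dots,\bar l_k$ implements this rule once its other literals are deleted.

Some clause with a head violates (T2). If it has at least two negative literals, it implements $p\Rightarrow\neg q$ when it has a negative head, and $p,q\Rightarrow r$ otherwise. If it has only one, it has a negative head and two positive literals, and implements $\neg p,\neg q\Rightarrow\neg r$. Symmetrically, a violation of (T3) gives $\neg p\Rightarrow q$ or one of the same two ternary rules.

Suppose neither ternary rule has been obtained. Then we have both $p\Rightarrow\neg q$ and $\neg p\Rightarrow q$. A violation of (T1) gives a rule $l_1,l_2\Rightarrow l_3$. Attach $p\Rightarrow\neg p'$ to each negative premise $\neg p'$, and $\neg r'\Rightarrow r$ to a negative conclusion $\neg r'$. This implements $p,q\Rightarrow r$. For (b), give each primed variable the value opposite to its unprimed partner.

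Up to mirror symmetry, $L$ therefore implements $p,q\Rightarrow r$. Take $\Gamma_\Phi$ with $Z=\varnothing$. Replace each rule by a copy of $G$ with new auxiliary variables, identifying the premises for rules with one premise. Replace each hypothesis $p$ by $p\ge1$, and the observation by $g_M\ge1$.

By (a), every variable obtained from $\sigma\subseteq H$ by forward chaining is forced to have value 1. By (b), the least classical model of $\Gamma_\Phi\cup\sigma$ extends to a model of the new theory. So consistency, the entailed hypotheses, and entailment of the observation are unchanged, and all solutions remain proper. The Horn lower bounds of Theorems 1 and 2 carry over. ∎

**Corollary 1.** SCA problems, including those with clause observations, have level 2.

*Proof.* Use Proposition 1, and Theorem 3 with $L=\{\neg p\oplus\neg q\oplus r\}$. ∎

**Remark 2.** The restriction to term observations in Theorem 3 is needed. With a simple clause as observation, recognition is coNP-hard already for two-variable clauses.

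Take a graph with $m\ge1$ edges and at least $k$ vertices, and put $c=1/(k+1)$. Use the clauses $\neg a\oplus p_u$ for vertices $u$, and $\neg p_u\oplus mq_e$ for edges $e\ni u$. The hypotheses are $a\ge c$ and all $p_u\ge c$. The observation is $\bigoplus_up_u\oplus\bigoplus_eq_e$.

Then $\{a\ge c\}$ is a proper solution, and the strictly weaker terms are the sets $\{p_u\ge c\mid u\in S\}$. If $S$ covers $m'$ edges, this term is a solution iff $|S|+m'/m\ge k+1$. It fails to entail the observation by itself iff $|S|\le k$. So $\{a\ge c\}$ is theory-minimal iff there is no vertex cover of size $k$.

### 4.3 Classical Fragments

Let $\mathcal B$ be a finite set of Boolean relations. A *$\mathcal B$-theory* consists of unit clauses and constraints $R(p_1,\dots,p_k)$ with $R\in\mathcal B$. The set $\mathcal B$ is called by one of the following names if all its relations are conjunctions of the stated constraints.

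- *Horn* (*dual Horn*): clauses with at most one positive (negative) literal.
- *Krom*: clauses with at most two literals.
- *IHSB+*: positive clauses, implications $p\to q$, and negative unit clauses. *IHSB−* is the mirror image.
- *Affine*: linear equations over $\mathrm{GF}(2)$. For *width-2 affine*, each equation has at most two variables.

**Theorem 4.** The level of the class of $\mathcal B$-theories is given by the first applicable case:

- level 0 if $\mathcal B$ is width-2 affine;
- level 1 if $\mathcal B$ is Krom, IHSB+ or IHSB−;
- level 2 if $\mathcal B$ is Horn, dual Horn or affine;
- level 3 otherwise.

Say that $\mathcal B$ *defines* a relation if it is a projection of the set of models of a $\mathcal B$-theory. We use these standard facts about Boolean co-clones with constants (Schaefer 1978; Böhler et al. 2005; Creignou, Kolaitis and Zanuttini 2008).

- **(P1)** In the second case of Theorem 4, $\mathcal B$ defines $p\vee q$, $p\to q$ or $\neg p\vee\neg q$.
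- **(P2)** In the third case, $\mathcal B$ defines $p\wedge q\to r$ if it is Horn, and the mirror image if it is dual Horn. If $\mathcal B$ is affine but not width-2 affine, it defines $p+q+r=0$.
- **(P3)** In the fourth case, $\mathcal B$ defines every clause.

These facts are usually stated with equality allowed in definitions. None of the listed relations forces two coordinates to be equal, so equalities can be removed by identifying variables. Replacing constraints by their definitions, with new auxiliary variables, changes neither the solutions nor their order.

The affine case needs its own reduction.

**Lemma 9.** Theories of unit clauses and equations $p+q+r=0$ have level 2.

*Proof.* Membership follows from Proposition 1. For hardness, start from $\exists X\forall Y\neg\psi$ with $\psi$ in CNF. We may assume that each clause has a literal over $Y$: add a new $y_0$ to $Y$, and replace each clause $C$ by $C\vee y_0$ and $C\vee\neg y_0$.

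With a new variable $t$, define affine forms over $\mathrm{GF}(2)$:
$$f_x=x+1,\quad f_{\neg x}=x\quad(x\in X),\qquad f_y=y+t,\quad f_{\neg y}=y\quad(y\in Y).$$
When $t=1$, the form $f_l$ vanishes iff $l$ is true. Let $F_0=\{0,t\}$. Let $F_1,\dots,F_m$ be the sets $\{f_l\mid l\in C\}$ for the clauses $C$ of $\psi$, together with the sets $\{f_w,f_{\neg w}\}$ for $w\in X\cup Y$. Put $F=\bigcup_jF_j$.

Take new variables $s_0,\dots,s_m$. The observation says that all $s_j$ are 0. The hypotheses are
$$d_f:\ f=0\quad(f\in F),\qquad h_{j,f}:\ s_j+f=0\quad(f\in F_j).$$
To make these literals, name each left-hand side by a new variable. The theory consists only of these definitions, split into ternary equations and unit clauses. All solutions are proper.

Call $S\subseteq F$ *admissible* if it meets every $F_j$ and its set $V(S)$ of common zeros, in the coordinates $(X,Y,t)$, is non-empty. A solution contains some $h_{j,f}$ for every $j$, since otherwise $s_j$ is unconstrained. Hence the forms it mentions make up an admissible $S$, and its models are the points of $V(S)$ with all $s_j=0$. Conversely, each admissible $S$ arises from the solution
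$$\sigma_S=\{d_f\mid f\in S\}\cup\{h_{j,f}\mid f\in S\cap F_j\}.$$
So a solution is theory-minimal iff its zero set is inclusion-maximal among those of admissible sets.

An admissible $S$ fixes all of $X$ to some assignment $\alpha$. It also contains $y$ or $y+t$ for each $y\in Y$. The only possible point of $V(S)$ with $t=0$ is therefore $o_\alpha=(\alpha,\vec0,0)$.

A solution that omits $h_{0,0}$ contains $h_{0,t}$. Any solution containing $h_{0,t}$ has zero set $\{o_\alpha\}$ for some $\alpha$. Conversely, let $S_\alpha$ consist of the non-zero forms in $F$ that vanish at $o_\alpha$. It is admissible because every clause of $\psi$ has a literal over $Y$. The solution $\sigma_{S_\alpha}$ contains $h_{0,t}$ and omits $h_{0,0}$.

Finally, $\{o_\alpha\}$ is maximal iff $\psi(\alpha,Y)$ is unsatisfiable. Indeed, a larger admissible zero set contains a point $(\alpha,\beta,1)$, and then $(\alpha,\beta)$ satisfies every clause. Conversely, suppose $\psi(\alpha,\beta)$ holds. Then the forms in $F$ vanishing at $(\alpha,\beta,1)$ make up an admissible set, and all of them also vanish at $o_\alpha$.

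Thus $\exists X\forall Y\neg\psi$ holds iff $h_{0,t}$ is relevant, and iff $h_{0,0}$ is not necessary. For $X=\varnothing$, the solution $\sigma_{S_\alpha}$ is theory-minimal iff $\psi$ is unsatisfiable. ∎

*Proof of Theorem 4.* Level 0 is Lemma 4. The upper bounds at levels 2 and 3 follow from Propositions 1 and 2.

For level 1, we check layeredness and apply Lemma 3. Krom and IHSB+ clauses are each closed under classical resolution. Suppose $\Gamma\cup\sigma$ is satisfiable and entails $\lambda\notin\sigma$. Resolution derives a subclause of $\lambda\vee\bigvee_{\mu\in\sigma}\bar\mu$, and this subclause must contain $\lambda$. If it has at most two literals, at most one member of $\sigma$ is used. Otherwise we are in the IHSB+ case and the subclause is positive. Then $\lambda$ is positive and the members used are negative. So it suffices to let negative literals precede positive ones. The case IHSB− is symmetric.

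Hardness at level 1 follows from (P1) and Lemma 5. At level 2 it follows from (P2), Lemma 9 and the Horn construction of Section 3, whose rules are all instances of $p\wedge q\to r$. At level 3 it follows from (P3) and Theorems 1 and 2. ∎

### 4.4 Interval Clause Fragment

An *interval $\mathcal B$-theory* consists of interval literals and constraints $R(\lambda_1,\dots,\lambda_k)$, where $R\in\mathcal B$ and each $\lambda_i$ is a lower bound $p\ge c$ or $p>c$. A CNF for $R$ turns such a constraint into a set of interval clauses.

**Theorem 5.** The level of the class of interval $\mathcal B$-theories is given by the first applicable case:

- level 0 if every relation in $\mathcal B$ is a conjunction of unit clauses;
- level 1 if $\mathcal B$ is Krom, IHSB+ or IHSB−;
- level 2 if $\mathcal B$ is Horn or dual Horn;
- level 3 otherwise.

*Proof.* Level 0 is Lemma 4. For the other upper bounds, we use the standard encoding of signed clauses (Beckert, Hähnle and Manyà 1999). Treat the finitely many lower bounds under consideration as classical atoms, and upper bounds as their negations. Add $\lambda\to\lambda'$ whenever one atom entails another, and a unit clause for each valid or unsatisfiable atom.

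Lower bounds on one variable are nested. So the classical models of the added clauses are exactly the truth patterns of Ł-valuations. The added clauses are Krom, IHSB+, IHSB−, Horn and dual Horn. Hence polynomial satisfiability carries over, as does the layeredness shown for Theorem 4. Proposition 1 and Lemma 3 give the upper bounds.

If $\mathcal B$ is not affine, the lower bounds follow from Theorem 4 and Proposition 2.

Suppose $\mathcal B$ is affine and some $R\in\mathcal B$ is not a conjunction of unit clauses. The linear equations valid in $R$ are generated by those of minimal non-empty support. One of these has at least two variables. The projection of $R$ to that support is given by this one equation. Fixing all but two of its variables defines $p=q$ or $p\ne q$, and in either case $\mathcal B$ defines equality.

With a new variable $r$, the constraints
$$(p\ge1)\leftrightarrow(r\ge1),\qquad(r>0)\leftrightarrow(q\ge1)$$
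now express exactly $(p\ge1)\to(q\ge1)$. So we inherit the lower bounds of Theorem 4 for $\mathcal B\cup\{\to\}$. If $\mathcal B$ is width-2 affine, this language has level 1. Otherwise it defines both implication and $p+q+r=0$. It is then not Krom, Horn, dual Horn or affine, and has level 3. ∎

The remaining entries of Table 1 concern cover-free theories.

**Corollary 2.** Cover-free theories with term observations have level 2.

*Proof.* Membership is given by Proposition 1. For hardness, apply Proposition 2 to $\Gamma_\Phi$ with $Z=\varnothing$. The resulting rules contain only literals of the form $p\ge1$, so the theory is cover-free. ∎

## 5 Conclusion and Discussion

All upper bounds that IK gave for theory-minimal solutions are tight. In their simple-clause, cover-free and Horn fragments, relevance and necessity are complete for the second level of the polynomial hierarchy. For term observations, Theorems 3–5 show exactly where this extra cost arises. Unless P = NP, recognition in these fragments is polynomial precisely in the cases covered by the layering argument of Lemma 3.

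Our classifications leave two natural questions. First, Remark 2 shows that clause observations move the boundary in Theorem 3, and we do not know where it then lies. Second, Theorem 5 lets each constraint choose its own thresholds. Fixing the thresholds in the language gives further fragments, as does mixing simple and interval clauses in one theory. We have not classified these.
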